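# Asynchronous Trace Estimation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous matrix-vector product returns a random subset of the entries of $Ax$, each entry with marginal probability $p$. The best known bound for estimating the trace of a positive semi-definite matrix from such products, with relative error $\epsilon$ and failure probability $\delta$, is $O(\log(1/\delta)/(p\epsilon^2))$. We reduce it to
$$O\left(\frac1p\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}+\log(1/\delta)\right)\right).$$
Our estimator is non-adaptive and allows arbitrary dependence among the missing rows. For $p$ bounded away from one, the bound is optimal in the worst case over row distributions, even among adaptive algorithms. We also show that a $1/\epsilon$ rate can be extracted from ordinary independent Gaussian or Rademacher samples by post-processing alone.

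## 1 Introduction

The trace of an implicit symmetric matrix $A\in\mathbb R^{N\times N}$ is usually estimated from its products with random probe vectors. If the rows of $A$ are spread over several processors, waiting for every entry of every product can dominate the running time. Kalantzis, Ubaru, Wu, Kollias and Horesh [1] proposed to keep the entries that arrive on time and to average the resulting partial quadratic forms. When each row arrives with probability $p$, their sampling complexity bound for positive semi-definite (PSD) matrices [1, Theorem 2] is
$$M>\frac{C\log(1/\delta)}{p\,\epsilon^2}.\tag{1}$$

A sharper analysis of that average cannot remove the factor $\epsilon^{-2}$: for $A=e_1e_1^\top$ and Rademacher probes, its variance is $(1-p)/(pM)$. With complete products, $O(1/\epsilon)$ probes suffice if one first subtracts a low-rank approximation [2]. Repeating each of those products until all rows have arrived, however, costs a factor of order $(\log N)/p$ when rows are lost independently. We obtain the faster rate with no dependence on the dimension.

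**Contributions.** Write $L=\log(1/\delta)$ and
$$M_*=\frac1p\Big(\min\Big\{N,\frac{\sqrt L}{\epsilon}\Big\}+L\Big).$$

- We give a non-adaptive estimator that uses $O(M_*)$ products, whatever the dependence among the rows (Theorem 1).
- We prove that adaptive algorithms need $\Omega(M_*)$ products for several natural row distributions, including one covered by (1). So $M_*$ is the best possible bound in terms of $N,p,\epsilon,\delta$ for $p\le0.9$ (Theorem 2 and Corollary 1).
- From the same independent probes as in [1], we construct an unbiased estimator whose variance decays as $M^{-2}$. At constant $\delta$ it needs $O(\log(2/p)/(p\epsilon))$ products (Theorem 3).
- For independent Gaussian probes and independently lost rows, we show that this last bound is optimal in high dimension, up to the factor $\log(2/p)$ (Theorem 4).

**Notation.** We write $[N]=\{1,\dots,N\}$ and $D_{\mathcal S}=\sum_{i\in\mathcal S}e_ie_i^\top$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\dagger$ denotes the pseudoinverse. The Frobenius distance from $A$ to the matrices of rank at most $r$ is $\tau_r(A)$. Recall that $\tau_r(A)\le\|A\|_*/\sqrt r$, that $\sum_i|A_{ii}|\le\|A\|_*$, and that $\|A\|_*=\operatorname{Tr}(A)$ for PSD $A$. Gaussian matrices have independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants, which we have not optimized.

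## 2 Related work

**Randomized trace estimators.** Avron and Toledo [4] gave $(\epsilon,\delta)$ bounds for averages of quadratic forms. The Hutch++ estimator of Meyer, Musco, Musco and Woodruff [2] uses $O(\sqrt L/\epsilon+L)$ complete products. Jiang, Pham, Woodruff and Zhang [3] proved the same bound for its non-adaptive version. Our first estimator adapts that version, whose low-rank step goes back to [10]. Lower bounds for complete products appear in [2, 3, 5]. Our use of Wishart matrices in a lower bound follows [13, 14].

**Incomplete products.** The closest result is (1). Ghosh et al. [6] recently studied $\operatorname{Tr}(A^3)$ when each of the three factors is applied incompletely, again at the rate $L/\epsilon^2$. Power iteration with incomplete products is analyzed in [7]. We know of no earlier asynchronous trace estimator with a rate better than $\epsilon^{-2}$. Section 5 draws on the noisy power method [11] and on the stagewise use of fresh samples in matrix completion [12], but it needs neither a spectral gap nor incoherence.

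**Coded computation.** Erasure codes are a standard remedy for stragglers [8, 9], and Lemma 1 is the usual decoding argument. We encode only the probes, so $A$ is neither modified nor replicated. Proposition 3 uses the clique-cover scheme of index coding [15].

## 3 Trace estimates with coded asynchronous products

**Definition 1.** A *row law of rate $p$* is the distribution of a random set $\mathcal T\subseteq[N]$ with $\mathbb P[i\in\mathcal T]=p$ for every $i$. Let $\mathcal T_1,\dots,\mathcal T_M$ be independent copies of $\mathcal T$, independent of the algorithm's randomness. The $k$th *asynchronous product* takes a probe $x_k$ and returns $\mathcal T_k$ and $D_{\mathcal T_k}Ax_k$. An *adaptive* algorithm may choose $x_k$ from the earlier answers. An *$(\epsilon,\delta)$-approximator* is an algorithm whose error is at most $\epsilon\operatorname{Tr}(A)$ with probability at least $1-\delta$, for every PSD $A$.

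Thus the algorithm knows which rows arrived. Arithmetic is exact. Three examples will recur.

1. In the model of [1], a size $T$ is drawn and $\mathcal T$ is a uniform subset of that size. Here $p=\mathbb E[T]/N$.
2. Under the *Bernoulli law*, rows arrive independently.
3. Under a *block law*, the rows are partitioned among workers. Each worker returns all its rows with probability $p$, and none otherwise.

Different rows see different probes. Drawing all probes from one low-dimensional space lets us bring their answers to a common basis.

**Definition 2.** Let $\Omega\in\mathbb R^{N\times m}$, and let $c_1,\dots,c_M\in\mathbb R^m$ be unit vectors, any $m$ of which are linearly independent. The *coded probes* are $x_k=\Omega c_k$. The *decoded set* $\mathcal S$ consists of the rows that belong to at least $m$ of the sets $\mathcal T_k$.

Lemma 1 below shows that the answers determine $D_{\mathcal S}A\Omega$. If $\Omega$ is Gaussian, each probe is still a standard Gaussian vector.

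**Definition 3.** Fix an integer $r\ge1$. Let $\Omega=[\Omega_1,\Omega_2,\Omega_3]$ be Gaussian, with blocks of $16r$, $256r$ and $16r$ columns. Use the coded probes to obtain $Y_j=D_{\mathcal S}A\Omega_j$, and let $Q$ be an orthonormal basis of the range of $Y_1$. The *coded estimator* is
$$\Gamma=\operatorname{Tr}(B)+\frac1{16r}\operatorname{Tr}\big(\Omega_3^\top(Y_3-B\Omega_3)\big),\qquad B=Q(\Omega_2^\top Q)^\dagger Y_2^\top .$$

Computing $\Gamma$ requires no knowledge of the row law.

## 4 Analysis of the coded estimator

All proofs are in the supplement.

**Lemma 1.** *The answers to the coded probes determine $D_{\mathcal S}A\Omega$. If $pM\ge2m$, then $\mathbb P[i\notin\mathcal S]\le e^{-pM/8}$ for every $i$.*

When $N$ is large, some rows remain undecoded and $D_{\mathcal S}A$ is not symmetric. These rows carry an exponentially small part of the matrix, so it is enough for the low-rank step to be stable. We use the following form of the sketched regression bound [3, 10].

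**Lemma 2.** *Let $U\in\mathbb R^{N\times k}$ have orthonormal columns, let $H\in\mathbb R^{N\times N}$, and let $\Psi\in\mathbb R^{N\times l}$ be Gaussian with $l\ge16k$. With probability at least $1-2e^{-l/32}$,*
$$\|H-U(\Psi^\top U)^\dagger\Psi^\top H\|_F\le3\|(I-UU^\top)H\|_F .$$

The resulting error bound improves with spectral decay.

**Proposition 1.** *Let $A$ be symmetric, $pM\ge576r$ and $0<t\le r/2$. Under any row law of rate $p$, with probability at least $1-8e^{-t}$,*
$$|\Gamma-\operatorname{Tr}(A)|\le9\sqrt{t/r}\;\tau_r(A)+e^{-r}\|A\|_* .$$

### 4.1 Sampling complexity

**Theorem 1.** *Let $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and*
$$M\ge\frac Cp\Big(\min\Big\{N,\frac{\sqrt{\log(1/\delta)}}{\epsilon}\Big\}+\log(1/\delta)\Big).$$
*There is a non-adaptive estimator using $M$ asynchronous products whose error is at most $\epsilon\|A\|_*$ with probability at least $1-\delta$, for every symmetric $A$ and every row law of rate $p$. In particular, it is an $(\epsilon,\delta)$-approximator.*

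Up to constants, this bound is never worse than (1), and it is smaller by a factor of at least $\min\{\sqrt L/\epsilon,\,\epsilon^{-2}\}$.

### 4.2 Lower bounds

In this subsection $\epsilon\le1/10$ and $\delta\le1/300$. The basic estimate involves both the rate of individual rows and the probability of hearing from a group of rows.

**Proposition 2.** *Let $\mathcal J$ be a set of $n\ge1$ rows and let $\pi=\mathbb P[\mathcal T\cap\mathcal J\ne\emptyset]$. Let $s\ge1$ be an integer with $ns\le L/(72\epsilon^2)$. Every adaptive $(\epsilon,\delta)$-approximator satisfies*
$$M>\tfrac18\min\{n/\pi,\ s/p\}.$$

**Theorem 2.** *Fix a row law of rate $p\le0.9$ and an adaptive $(\epsilon,\delta)$-approximator using $M$ products.*

*(a) We have $M\ge c\big(\min\{N,\sqrt L/(\sqrt p\,\epsilon)\}+L/p\big)$.*

*(b) If some set of $n_*=\min\{N,\lfloor\sqrt L/\epsilon\rfloor\}$ rows meets $\mathcal T$ with probability at most $2p$, then $M\ge cM_*$.*

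**Corollary 1.** *For $p\le0.9$, the optimal sampling complexity is $\Theta(M_*)$, with or without adaptivity, in each of the following cases:*

1. *a block law in which some worker holds at least $n_*$ rows;*
2. *the model of [1] with $T\in\{1,N\}$, when $N\ge\sqrt L/(p\epsilon)$;*
3. *any row law with $p\ge0.1$.*

*In particular, the worst case over row laws of rate $p$ is $\Theta(M_*)$ for every $N$.*

Some hypothesis on the law is necessary in Theorem 2(b). The next result shows that its conclusion fails for the Bernoulli law when $p$ is small and $\epsilon\le1/N$.

**Proposition 3.** *Fix $\gamma\in(0,1)$. Under the Bernoulli law with $p\le\gamma/2$, an adaptive algorithm computes the trace of a symmetric matrix exactly from at most $\gamma N/p$ products, with probability tending to one as $N\to\infty$.*

## 5 Extension to independent probes

We now keep the sampling scheme of [1] and change only the post-processing. The probes are i.i.d. Their entries are independent, with mean zero, variance one and fourth moment at most three. This covers Gaussian and Rademacher vectors.

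Decoding is no longer available. Moreover, a batch in which each row arrives about $m$ times can span about $m/p$ dimensions, too many to fit from $m$ observations per row. We reduce this space by a subspace iteration that halves its dimension at every step. Put $J=2+\lceil\log_2(1/p)\rceil$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For any symmetric $R$ and integer $r\ge1$, at most $C_0rJ^2/p$ asynchronous products of $R$ with independent probes suffice to compute a symmetric $\Delta$ with*
$$\mathbb E\|R-\Delta\|_F^2\le\tau_r(R)^2+\tfrac1{32}\|R\|_F^2 .$$

For a known matrix $B$, an asynchronous product with $A$ yields one with $A-B$. We can therefore apply Lemma 3 to successive residuals without altering any probe.

**Theorem 3.** *Suppose that $p$ is known and $pM\ge1$. From $M$ asynchronous products with independent probes one can compute an estimator $\widehat\Gamma$ such that, for every symmetric $A$ and every row law of rate $p$,*
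$$\mathbb E[\widehat\Gamma]=\operatorname{Tr}(A),\qquad\operatorname{Var}(\widehat\Gamma)\le C\,\frac{\log^2(2/p)}{(pM)^2}\,\|A\|_*^2 .$$
*A median of such estimators is an $(\epsilon,\delta)$-approximator using $O\big(L\log(2/p)/(p\epsilon)\big)$ products.*

For independent Gaussian probes, the factors $1/p$ and $1/\epsilon$ must multiply even under the Bernoulli law.

**Theorem 4.** *Let $\epsilon\le1/10$, $\delta\le1/300$, $p\le0.9$ and $N\ge\exp(C\sqrt L/\epsilon)$. Under the Bernoulli law, every $(\epsilon,\delta)$-approximator whose probes are independent standard Gaussian vectors needs $M\ge cM_*$ products.*

## 6 Conclusion

Missing rows do not force the Monte Carlo rate. The Hutch++ complexity is attainable asynchronously with an overhead of $O(1/p)$, which is optimal in the worst case over row laws.

Two questions remain. For the Bernoulli law with $p\to0$ and unrestricted probes, Theorems 1 and 2(a) leave a gap of up to $p^{-1/2}$ in high dimension. For independent probes, we do not know whether the factor $\log(2/p)$ and the dependence on $\delta$ in Theorem 3 can be improved. Our bounds count products only. The estimators need more storage and arithmetic than a plain average, and we have not evaluated them numerically.

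## References

[1] V. Kalantzis, S. Ubaru, C. W. Wu, G. Kollias, and L. Horesh. Asynchronous randomized trace estimation. *AISTATS*, 2024.

[2] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[3] S. Jiang, H. Pham, D. P. Woodruff, and Q. Zhang. Optimal sketching for trace estimation. *NeurIPS*, 2021.

[4] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM*, 2011.

[5] D. P. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

[6] S. Ghosh, L. Horesh, V. Kalantzis, Y. Lu, T. Nowicki, and S. Ubaru. Counting triangles of graphs via randomized trace estimation with incomplete matrix-vector products. arXiv:2606.22629, 2026.

[7] S. Ghosh, L. Horesh, V. Kalantzis, Y. Lu, T. Nowicki, and S. Ubaru. Analysis of power iteration algorithm with partially observed matrix-vector products. arXiv:2606.11956, 2026.

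[8] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory*, 2018.

[9] K. Lee, C. Suh, and K. Ramchandran. High-dimensional coded matrix multiplication. *ISIT*, 2017.

[10] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[11] M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.

[12] M. Hardt and M. Wootters. Fast matrix completion without the condition number. *COLT*, 2014.

[13] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[14] R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952, 2023.

[15] Y. Birk and T. Kol. Informed-source coding-on-demand (ISCOD) over broadcast channels. *INFOCOM*, 1998.

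[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[18] A. Cortinovis and D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.*, 2022.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplementary material

## A Theoretical analysis

We use the following standard facts.

- **(F1)** Chernoff bounds: a binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P[Y\le\mu/2]\le e^{-\mu/8}$, and $\mathbb P[Y\ge y]\le2^{-y}$ for $y\ge6\mu$.
- **(F2)** For an $a\times b$ Gaussian matrix $G$, the event $\|G\|_2>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$. If $a\ge b$, so does the event $\sigma_{\min}(G)<\sqrt a-\sqrt b-t$ [16]. If $a\ge b+2$, then $\mathbb E(G^\top G)^{-1}=I/(a-b-1)$ [17].
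- **(F3)** A $\lambda$-Lipschitz function of a standard Gaussian vector $g$ exceeds its mean by more than $\lambda t$ with probability at most $e^{-t^2/2}$ [17]. For symmetric $W$ [18],
$$\mathbb P\big[|g^\top Wg-\operatorname{Tr}(W)|>2\|W\|_F\sqrt t+2\|W\|_2t\big]\le2e^{-t}.$$
- **(F4)** The two error probabilities of any test between $\mathcal N(0,I)$ and $\mathcal N(v,I)$ sum to at least $\frac12e^{-\|v\|^2/2}$. This is a case of the Bretagnolle–Huber inequality [19].

### A.1 Proof of Lemma 1

If $i\in\mathcal T_k$, we observe $(e_i^\top A\Omega)c_k$. Any $m$ such values determine $e_i^\top A\Omega$. The number of sets containing $i$ is binomial with mean $pM\ge2m$, so (F1) applies. □

### A.2 Proof of Lemma 2

Let $H_\perp=(I-UU^\top)H$. The matrix $\Psi^\top U$ is Gaussian. The function $\Psi\mapsto\|\Psi^\top H_\perp\|_F$ is $\|H_\perp\|_F$-Lipschitz and has mean at most $\sqrt l\,\|H_\perp\|_F$. Apply (F2) and (F3) with $t=\sqrt l/4$. With the stated probability,
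$$\sigma_{\min}(\Psi^\top U)\ge\tfrac12\sqrt l,\qquad\|\Psi^\top H_\perp\|_F\le\tfrac54\sqrt l\,\|H_\perp\|_F .$$
The error matrix then equals $H_\perp-U(\Psi^\top U)^\dagger\Psi^\top H_\perp$. Its two terms are orthogonal, so its squared norm is at most $(1+\frac{25}4)\|H_\perp\|_F^2$. □

### A.3 Proof of Proposition 1

Put $H=D_{\mathcal S}A$ and $F=A-H$. Lemma 1 with $m=288r$ gives
$$\mathbb E\|F\|_F^2\le e^{-72r}\|A\|_F^2,\qquad\mathbb E|\operatorname{Tr}(F)|\le e^{-72r}\sum_i|A_{ii}| .$$
Only the marginals of the row law enter here. By Markov's inequality, with probability at least $1-2e^{-r}$, both $\|F\|_F$ and $|\operatorname{Tr}(F)|$ are at most $\theta=e^{-35r}\|A\|_*$. Condition on such row sets. They are independent of $\Omega$.

Let $U$ hold eigenvectors for the $\min\{r,N\}$ eigenvalues of $A$ of largest modulus. Since $H^\top=AD_{\mathcal S}$, we have $\|(I-UU^\top)H^\top\|_F\le\tau_r(A)$. Lemma 2 gives, with probability at least $1-2e^{-r/2}$,
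$$\|H^\top-U(\Omega_1^\top U)^\dagger Y_1^\top\|_F\le3\tau_r(A).$$
After transposition, this approximates $H$ by a matrix with columns in the range of $Y_1$. Hence $\|(I-QQ^\top)H\|_F\le3\tau_r(A)$. As $H^\top-H=F-F^\top$, it follows that
$$\|(I-QQ^\top)H^\top\|_F\le3\tau_r(A)+2\theta .$$
The matrix $Q$ has at most $16r$ columns and is independent of $\Omega_2$. A second use of Lemma 2 gives $\|H^\top-B\|_F\le9\tau_r(A)+6\theta$, with probability at least $1-2e^{-8r}$.

Let $W$ be the symmetric part of $H^\top-B$, which is also the symmetric part of $H-B$. With $l=16r$,
$$\Gamma-\operatorname{Tr}(H)=l^{-1}\operatorname{Tr}(\Omega_3^\top W\Omega_3)-\operatorname{Tr}(W).$$
Apply (F3) to $l^{-1}I_l\otimes W$. With probability at least $1-2e^{-t}$, this difference has modulus at most $4\sqrt{t/l}\,\|W\|_F=\sqrt{t/r}\,\|W\|_F$.

Adding $|\operatorname{Tr}(F)|$ bounds the total error by $9\sqrt{t/r}\,\tau_r(A)+7\theta$, and $7\theta\le e^{-r}\|A\|_*$. Since $t\le r/2$, the failure probabilities sum to at most $8e^{-t}$. □

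### A.4 Proof of Theorem 1

If $N>\sqrt L/\epsilon$, use Proposition 1 with $t=\log(8/\delta)\in[1,4L]$ and $r=\lceil10\sqrt t/\epsilon+2t\rceil$. It requires $576r/p=O(M_*)$ products, and the error is at most
$$\big(9\sqrt t/r+e^{-r}\big)\|A\|_*\le(10\sqrt t/r)\|A\|_*\le\epsilon\|A\|_* .$$
Otherwise, use coded probes with $\Omega=I_N$ and $pM\ge8(N+L)$. By Lemma 1, all of $A$ is recovered except with probability $Ne^{-N-L}\le\delta$. □

### A.5 Proof of Proposition 2

Suppose that $M\le\frac18\min\{n/\pi,s/p\}$. Let $G$ be an $n\times s$ Gaussian matrix. Let $A$ equal $GG^\top$ on $\mathcal J\times\mathcal J$ and zero elsewhere.

*Reduction to linear measurements.* If $\mathcal T_k$ misses $\mathcal J$, the $k$th answer is zero. Otherwise, reveal $b=G^\top(x_k)_{\mathcal J}$, and then reveal $(Gb)_i$ for $i\in\mathcal T_k\cap\mathcal J$. Each revealed number is a linear functional of $G$ determined by the preceding ones, and together they give the answer. The total number $\nu$ of these measurements depends only on the row sets, and
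$$\mathbb E[\nu]=M(s\pi+np)\le ns/4 .$$
Thus $\nu\le\nu_0=\lfloor ns/2\rfloor$ with probability at least $1/2$. Fix such row sets, and fix the algorithm's randomness.

Orthonormalize the functionals as they occur, discard dependent ones, and add further ones until there are exactly $\nu_0$. By rotational invariance and induction, their values are independent standard Gaussians. Given these values, the component of $G$ orthogonal to the functionals is standard Gaussian. Therefore
$$\operatorname{Tr}(A)=\|G\|_F^2=a+Z,$$
where $a\sim\chi^2_{\nu_0}$ is determined by the measurements, and $Z\sim\chi^2_d$ is independent of them, with $d=ns-\nu_0\ge\nu_0$.

*The remaining uncertainty.* Let $\mu$ be the median of $Z$. Then $a\le\mu$ with probability at least $1/2$. Fix such measurements, which also fixes the output. If the output is accurate for some value $Z\le\mu$, then every value $Z=z$ for which it is accurate satisfies
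$$a+z\le\frac{1+\epsilon}{1-\epsilon}(a+\mu)\le(1+3\epsilon)(a+\mu).$$
This forces $z\le(1+\eta)\mu$, where $\eta=6\epsilon$. So the algorithm fails either whenever $Z\le\mu$ or whenever $Z>(1+\eta)\mu$.

The set $\{g:\|g\|^2>(1+\eta)\mu\}$ has probability $1/2$ under $\mathcal N(0,(1+\eta)I_d)$. The density of this law with respect to $\mathcal N(0,I_d)$ has second moment $(1-\eta^2)^{-d/2}$. By Cauchy–Schwarz, and because $\eta^2\le1/2$ and $\eta^2d\le L/2$,
$$\mathbb P[Z>(1+\eta)\mu]\ge\tfrac14(1-\eta^2)^{d/2}\ge\tfrac14e^{-\eta^2d}\ge\tfrac14\sqrt\delta .$$
The overall failure probability on this random PSD input is at least $\sqrt\delta/16>\delta$, a contradiction. □

### A.6 Proofs of Theorem 2 and Corollary 1

If row $1$ never arrives, the inputs $0$ and $e_1e_1^\top$ produce the same answers, and no output is accurate for both. Hence $(1-p)^M\le2\delta$. Since $-\log(1-p)\le3p$ for $p\le0.9$,
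$$M\ge L/(6p).\tag{2}$$

Let $\kappa=L/(72\epsilon^2)$, so $\kappa\ge1$. For (a), if $p\kappa<1$ then $\sqrt{\kappa/p}<1/p$, and (2) suffices. Otherwise apply Proposition 2 with $n=\min\{N,\lfloor\sqrt{\kappa/p}\rfloor\}$, $s=\lfloor\sqrt{\kappa p}\rfloor$ and $\pi\le1$. This gives $M>\frac1{16}\min\{N,\sqrt{\kappa/p}\}$, which we combine with (2).

For (b), take $n=s=\min\{N,\lfloor\sqrt\kappa\rfloor\}$ and choose $\mathcal J$ inside the given set. Then $M>n/(16p)$, which we again combine with (2).

In the first case of the corollary, rows held by one worker have $\pi=p$. In the second, any $n_*$ rows have $\pi\le\mathbb P[T=N]+n_*/N\le2p$. The third follows from (a). Theorem 1 supplies the upper bounds. □

### A.7 Proof of Proposition 3

Query each $e_j$ exactly $\lfloor\gamma/(2p)\rfloor\ge\gamma/(4p)$ times. Join $i<j$ by an edge if row $i$ arrived for some copy of $e_j$. Edges are independent and have probability at least $q=1-e^{-\gamma/4}$. On each edge we know $A_{ij}=A_{ji}$.

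Put $g=\lceil16/\gamma\rceil$ and $n=\lceil N/g\rceil$, with $N$ large. In a set of $n$ vertices, each $g$-subset shares a pair with at most $\binom g2\binom{n-2}{g-2}$ such subsets. Greedy selection therefore finds at least $n(n-1)/g^4$ subsets of size $g$, no two of which share a pair. The probability that some $n$-set contains no $g$-clique is thus at most
$$2^N(1-q^{g^2})^{n(n-1)/g^4}=o(1).$$
Outside this event, repeatedly removing $g$-cliques partitions $[N]$ into at most $2N/g$ cliques, counting the leftover vertices as singletons.

Let the columns of $\Omega$ be the indicator vectors of these cliques, and use $\lceil4N/(gp)\rceil$ coded probes. Lemma 1 recovers $A\Omega$ except with probability $Ne^{-N/(2g)}$. For $i$ in a clique $\mathcal K$, we then know
$$A_{ii}=(A\mathbf 1_{\mathcal K})_i-\sum_{j\in\mathcal K\setminus\{i\}}A_{ij}.$$
The number of products is at most $3\gamma N/(4p)+1\le\gamma N/p$. □

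### A.8 Proof of Lemma 3

Assume $R\ne0$. For any square $W$, the moment assumptions give
$$\operatorname{Var}(x^\top Wx)=\sum_{i<j}(W_{ij}+W_{ji})^2+\sum_i(\mathbb E[x_i^4]-1)W_{ii}^2\le2\|W\|_F^2.\tag{3}$$
In particular, $\mathbb E[(u^\top x)^2(v^\top x)^2]\le3\|u\|^2\|v\|^2$.

A *batch of strength $m$* consists of $b=\lceil m/p\rceil$ unused products. It gives the matrix
$$\widehat R=\frac1{pb}\sum_kD_{\mathcal T_k}Rx_kx_k^\top,$$
which has mean $R$ and rank at most $b$. Summing over rows shows that $\mathbb E\|D_{\mathcal T}Rxx^\top v\|^2\le3p\|R\|_F^2\|v\|^2$. Since the products are independent, every fixed matrix $V$ satisfies
$$\mathbb E\|(\widehat R-R)V\|_F^2\le\frac3m\|R\|_F^2\|V\|_F^2.\tag{4}$$

*The iteration.* Set $m=20\cdot128^2\,rJ$, $d_j=2^{J-j}m$ and $P_0=I$. For $j=1,\dots,J$, form $\widehat R_j$ from a new batch of strength $m$. Let $P_j$ be the orthogonal projector onto the leading $\min\{d_j,N\}$ left singular vectors of $\widehat R_jP_{j-1}$. We claim that
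$$\mathbb E\|(I-P_j)\widehat R_jP_{j-1}\|_2^2\le\frac7m\|R\|_F^2.\tag{5}$$
For $j=1$ the left side vanishes, because $d_1\ge2m/p\ge b$. For $j\ge2$ it is at most $\mathbb E\|\widehat R_jP_{j-1}\|_F^2/d_j$. By (4), this is at most $(1+3d_{j-1}/m)\|R\|_F^2/d_j$, which proves (5).

*The loss over all steps.* For the analysis, let $K_1$ be a best rank-$r$ approximation of $R$, and put $K_{j+1}=(P_jK_j)^\top$. Each $K_j$ has rank at most $r$, satisfies $K_j=K_jP_{j-1}$, and depends only on the batches before the $j$th.

Let $\Pi_j$ project onto the row space of $K_j$, so that $P_{j-1}\Pi_j=\Pi_j$. Define $\zeta_j=\|(I-P_j)R\Pi_j\|_F$. Then
$$\zeta_j\le\sqrt r\,\|(I-P_j)\widehat R_jP_{j-1}\|_2+\|(\widehat R_j-R)\Pi_j\|_F .$$
By (4) and (5), $\mathbb E[\zeta_j^2]\le20r\|R\|_F^2/m$. Hence $\zeta=(\sum_j\zeta_j^2)^{1/2}$ satisfies $\mathbb E[\zeta]\le\|R\|_F/128$.

Because $R$ is symmetric, transposition preserves Frobenius inner products with $R$. Thus
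$$\langle R,K_j\rangle-\langle R,K_{j+1}\rangle=\langle R,(I-P_j)K_j\rangle\le\zeta_j\|(I-P_j)K_j\|_F .$$
The quantities $\|(I-P_j)K_j\|_F^2=\|K_j\|_F^2-\|K_{j+1}\|_F^2$ sum to at most $\|K_1\|_F^2$. Summing over $j$ and applying Cauchy–Schwarz gives
$$\|K_1\|_F^2=\langle R,K_1\rangle\le\langle RP_J,K_{J+1}\rangle+\zeta\|K_1\|_F\le\big(\|RP_J\|_F+\zeta\big)\|K_1\|_F .$$
So $\|K_1\|_F-\|RP_J\|_F\le\zeta$, and consequently
$$\|R(I-P_J)\|_F^2=\tau_r(R)^2+\|K_1\|_F^2-\|RP_J\|_F^2\le\tau_r(R)^2+2\zeta\|R\|_F .$$
The expectation of the right side is at most $\tau_r(R)^2+\|R\|_F^2/64$.

*The output.* Form $\widehat R$ from one more batch, of strength $192m$, and let $\Delta$ be the symmetric part of $\widehat RP_J$. The decomposition
$$R-\widehat RP_J=R(I-P_J)+(R-\widehat R)P_J$$
is orthogonal. Since $P_J$ has rank at most $m$, (4) bounds the expected squared norm of the second term by $\|R\|_F^2/64$. Taking the symmetric part cannot increase the error. The number of products is at most $2(J+192)m/p\le C_0rJ^2/p$. □

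### A.9 Proof of Theorem 3

By homogeneity, assume $\|A\|_*=1$.

*Learning an approximation.* We construct symmetric matrices $B_t$ of rank at most $2^t$, starting from $B_0=0$. Given $B_t$, apply Lemma 3 to $R=A-B_t$ with $r=2^{t+1}$, using new products. Let $B_{t+1}$ be a symmetric best rank-$2^{t+1}$ approximation of $B_t+\Delta$.

The rank bound on $B_t$ gives $\tau_{2^{t+1}}(R)^2\le\tau_{2^t}(A)^2\le2^{-t}$. Optimality of $B_{t+1}$ and the triangle inequality give
$$\|A-B_{t+1}\|_F\le2\|R-\Delta\|_F+\tau_{2^{t+1}}(A).$$
Thus $f_t=\mathbb E\|A-B_t\|_F^2$ satisfies
$$f_{t+1}\le8\big(2^{-t}+f_t/32\big)+2^{-t}=f_t/4+9\cdot2^{-t}.$$
Since $f_0\le1$, induction yields $f_t\le36\cdot2^{-t}$.

Computing $B_t$ takes at most $2C_0J^22^t/p$ products. Choose the largest $t\ge1$ for which this is at most $M/2$, or $t=0$ if there is none. In either case,
$$pM/(8C_0J^2)\le2^t\le pM.\tag{6}$$

*Estimating the residual.* Put $R=A-B_t$. There remain $b\ge M/2$ products. Let $n_i$ count the arrivals of row $i$ among them, and let $q=1-(1-p)^b$. Summing over these products, define
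$$\widehat\Gamma=\operatorname{Tr}(B_t)+\frac1q\sum_k\sum_{i\in\mathcal T_k}\frac{(x_k)_i(Rx_k)_i}{n_i}.$$
Given $B_t$ and the row sets, its mean is $\operatorname{Tr}(B_t)+q^{-1}\sum_{i:n_i>0}R_{ii}$. Each event $\{n_i>0\}$ has probability $q$, so $\mathbb E[\widehat\Gamma\mid B_t]=\operatorname{Tr}(A)$. By Minkowski's inequality, the variance of that mean over the row sets is at most $\frac{1-q}q\|R\|_*^2$.

By (3), the variance given $B_t$ and the row sets is at most $2q^{-2}\sum_{i:n_i>0}\|e_i^\top R\|^2/n_i$. Also,
$$\mathbb E[\mathbf 1_{n_i>0}/n_i]\le2\,\mathbb E[1/(n_i+1)]\le2/(pb).$$
The law of total variance now gives
$$\operatorname{Var}(\widehat\Gamma)\le\frac{4f_t}{q^2pb}+\frac{1-q}q\,\mathbb E\|R\|_*^2 .$$
Here $1-q\le e^{-pM/2}$ and $q>1/3$. By (6), the first term is $O(J^2/(pM)^2)$. For the second, $\|R\|_*\le1+2^{t/2}(1+\|R\|_F)$, so
$$\mathbb E\|R\|_*^2\le3(1+2^t+36)\le114\,pM .$$
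That term is therefore $O(pMe^{-pM/2})=O((pM)^{-2})$.

By Chebyshev's inequality, $O(J/(p\epsilon))$ products give error at most $\epsilon$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8L\rceil$ independent copies fails with probability at most $\delta$. □

### A.10 Proof of Theorem 4

We construct a symmetric perturbation that changes the trace but none of the answers, and then hide it in Gaussian noise.

If $p>1/384$, Theorem 2(a) proves the claim. Otherwise put $m=pM$. By (2), $m\ge L/6$. It remains to show $m\ge c\sqrt L/\epsilon$, so we may assume $m\le\sqrt L/\epsilon$.

Let $n=\lceil C_1m\rceil$ for a large absolute constant $C_1\ge96$. Choose disjoint row blocks $\mathcal B_1,\dots,\mathcal B_n$ of size $n$, and a block $\mathcal B_{n+1}$ of size $n'=\lceil2ne^{2m}\rceil$. The hypothesis on $N$ leaves room for them.

Let $X=[x_1,\dots,x_M]$ and $S_i=\{k:i\in\mathcal T_k\}$. For $\ell\le n$, let $X_\ell$ consist of the rows of $X$ in $\mathcal B_\ell$. Let $X_{n+1}$ consist of the rows of $X$ at the $n$ least often observed indices of $\mathcal B_{n+1}$, with ties broken by index. These are independent Gaussian matrices, and they are independent of the row sets.

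*An invisible perturbation.* Put $V_1=X_1$. For $\ell=1,\dots,n$, define $W_\ell\in\mathbb R^{n\times n}$, with rows indexed by $\mathcal B_\ell$, as follows. If $|S_i|\le n/2$, its $i$th row is the minimum-norm solution of
$$(W_\ell X_{\ell+1})_{ik}=-(V_\ell)_{ik}\qquad(k\in S_i).\tag{7}$$
Otherwise that row is zero. Then set $V_{\ell+1}=W_\ell^\top X_\ell$.

Let $\mathcal E_\ell$ be the event that $\|X_j\|_2^2\le2(M+4n)$ for all $j\le\ell$, and put $a_\ell=\mathbb E[\|W_\ell\|_F^2\mathbf 1_{\mathcal E_{\ell-1}}]$. Both $V_\ell$ and $\mathcal E_{\ell-1}$ are determined by $X_1,\dots,X_\ell$ and the sets $S_i$ of the blocks before $\mathcal B_\ell$.

Average first over $X_{\ell+1}$. By (F2), row $i$ of $W_\ell$ has expected squared norm at most $\frac3n\sum_{k\in S_i}(V_\ell)_{ik}^2$. Next average over the sets $S_i$ with $i\in\mathcal B_\ell$, which are independent of the earlier ones under the Bernoulli law. We obtain
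$$a_\ell\le\frac{3p}n\,\mathbb E\big[\|V_\ell\|_F^2\mathbf 1_{\mathcal E_{\ell-1}}\big].$$
Thus $a_1\le3m$, and for $\ell\ge2$,
$$a_\ell\le(6m/n+24p)\,a_{\ell-1}\le a_{\ell-1}/8 .$$
It follows that $\sum_\ell4^\ell a_\ell\le24m$.

Let $\mathcal G$ be the event that all of the following hold:

- $\mathcal E_n$ occurs;
- $|S_i|\le n/2$ throughout the first $n$ blocks;
- the $n$ selected rows of $\mathcal B_{n+1}$ never arrive;
- $\sum_\ell4^\ell\|W_\ell\|_F^2\le96m$.

A row never arrives with probability $(1-p)^M\ge e^{-2m}$. Hence (F1), (F2) and Markov's inequality give
$$\mathbb P[\mathcal G^c]\le ne^{-n/2}+n^22^{-n/2}+e^{-n/4}+\tfrac14\le\tfrac12$$
for large $C_1$.

Regard $W_\ell$ as an $N\times N$ matrix supported on $\mathcal B_\ell\times\mathcal B_{\ell+1}$, using the selected columns when $\ell=n$. Define
$$Z=D_{\mathcal B_1}+\sum_{\ell=1}^n(W_\ell+W_\ell^\top).$$
For $\ell\le n$, the rows of $ZX$ in $\mathcal B_\ell$ equal $V_\ell+W_\ell X_{\ell+1}$. Its only other nonzero rows are the selected rows of $\mathcal B_{n+1}$. So on $\mathcal G$, equation (7) gives $D_{\mathcal T_k}Zx_k=0$ for every $k$.

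*Two input distributions.* Let $\Theta_\ell$ be Gaussian on $\mathcal B_\ell\times\mathcal B_{\ell+1}$ and zero elsewhere, independently of everything above. For $u\ge0$, put
$$A_u=uD_{\mathcal B_1}+\sum_{\ell=1}^n2^{-\ell}\Big(\Theta_\ell+\Theta_\ell^\top+3\sqrt{|\mathcal B_{\ell+1}|}\,D_{\mathcal B_\ell\cup\mathcal B_{\ell+1}}\Big).$$
By (F2), $A_u$ is PSD except with probability $ne^{-n/2}$, which is at most $\delta$ because $n\ge16L$. Its trace is deterministic. Since $2^n\ge(n'/n)^{3/2}$,
$$\operatorname{Tr}(A_0)\le6n^{3/2}+6\cdot2^{-n}(n')^{3/2}\le12n^{3/2}.$$
For $u=36\epsilon\sqrt n$, we therefore have $\operatorname{Tr}(A_u)\ge(1+3\epsilon)\operatorname{Tr}(A_0)$. The approximator thus distinguishes $A_0$ from $A_u$, with error probabilities summing to at most $4\delta$.

Now condition on probes and row sets in $\mathcal G$. The answers for $A_u$ equal those for $A_u-uZ$. This matrix is $A_0$ with each $\Theta_\ell$ shifted by $-u2^\ell W_\ell$, a shift of squared length at most $96mu^2$. By (F4) and $\mathbb P[\mathcal G]\ge1/2$,
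$$4\delta\ge\tfrac14e^{-48mu^2}.$$
As $16\delta\le\sqrt\delta$, this gives $L\le96mu^2=O(\epsilon^2m^2)$. Hence $m\ge c\sqrt L/\epsilon$. □
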